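# Reaching the Core of a Networked Economy: Logarithmic Speed-up for Service, Polynomial Hardness for Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entities on a directed graph produce commodities and pass them to their neighbors. Can an online policy organize this exchange so that no group would rather leave? How much extra productivity, or speed-up, does that take? The answer depends on what the entities want.

Suppose first that they have continuous, monotone, convex preferences over what they receive, and deterministic convex production sets. We give a max-weight policy, using only messages between neighbors, that keeps its queues stable and reaches an allocation no coalition can improve for all its members at normal speed. It needs speed-up $O(1+\log d)$, where $d$ is the largest in-degree, whatever the number of entities and commodities. With speed-up $1.05$, finding such an allocation is PPAD-hard.

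Suppose instead that self-sustainable entities must meet fixed demands and want to minimize their own production costs. Then the problem is PPAD-hard even with speed-up of order $\Delta^{1/6}$, where $\Delta$ is the largest degree, while speed-up $\Delta$ suffices.

## I. Introduction

Iosifidis and Tassiulas [1] model a cooperative economy as a graph of entities that choose production plans and serve each other's requests. They ask for policies that run online, need no prior information about demands, and are self-enforcing. For the last requirement they use Nash bargaining, which compares each entity's outcome with what it could obtain alone.

Entities can also leave in groups. An allocation from which no group can profitably withdraw is said to be in the *core*. For one commodity, linear utilities and an undirected graph, a simple local policy reaches the core [2]. With several commodities the core is still nonempty [3], but the proof is a fixed-point argument and suggests no policy. The difficulty is a feedback loop. What an entity may claim depends on how scarce its products are, and scarcity depends on everybody's claims.

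We measure this difficulty by *speed-up*, as is customary in switch scheduling. The cooperating economy produces $\alpha$ times the nominal output of each plan, while a group that leaves produces the nominal output. The question is: *how large must $\alpha$ be for a dynamic policy to remove every group's reason to leave?*

We first treat entities that care about the service they receive. We show that $\alpha=150(2+\ln d)$ suffices when each entity has at most $d$ suppliers. Preferences need only be continuous, monotone and convex, so complements and satiation are allowed. Plans may yield several commodities jointly. Producers run max-weight on their order backlogs, and consumers read these backlogs as prices. The guarantee covers coalitions of every size, although the speed-up depends only on a local quantity. Some speed-up is necessary for efficient policies, unless PPAD problems are tractable.

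We then treat the objective used in [1] for costly plans, where demands must be met and each entity wants to lower its own cost. Here the speed-up needed for tractability is polynomial in the degree, under the same complexity assumption. Thus fixing cost budgets and competing for service can be exponentially cheaper to stabilize than fixing service and competing over costs.

Section II defines the model. Section III gives the policy and its guarantees, and Section IV treats costs. Section V discusses earlier work. The proofs are in the Appendix.

## II. Coalitions and Speed-up

There are $N$ entities and $K$ commodities. The entities are the nodes of a directed graph with a loop at every node. Entity $i$ can be served by the set $\mathcal N_i$ of its in-neighbors, and $|\mathcal N_i|\le d$. We write $\Delta$ for the largest in-degree or out-degree.

In one slot, entity $j$ can produce any vector in a compact convex set $Y_j\subset\mathbb R_+^K$ that is closed under disposal. For example, $Y_j$ may consist of the mixtures of finitely many plans whose cost stays within a budget.

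A *good* is a pair $(j,k)$ such that $j$ can produce commodity $k$, and we discard all other coordinates. Each good is measured in units of its largest possible output. Hence $Y_j$ lies in the unit cube and contains the unit vectors.

An allocation gives entity $i$ a bundle $x_i=(x_{ij})_{j\in\mathcal N_i}$, where $x_{ij}$ is the vector of rates received from $j$. Entity $i$ ranks bundles by a continuous, nondecreasing, quasi-concave function $U_i$. For instance, if its requests arrive at rates $a_i=(a_{ik})_k$, then $U_i$ can be any such function of the served rates $\min\{a_{ik},\text{ rate of commodity }k\text{ received}\}$.

**Definition.** An allocation $x$ is *$\alpha$-feasible* if $\sum_i x_{ij}\in\alpha Y_j$ for every $j$. A nonempty coalition $S$ *blocks* $x$ if there are bundles $z_i$, supplied by members of $S$ only, with
$$\sum_{i\in S}z_{ij}\in Y_j\quad(j\in S),\qquad U_i(z_i)>U_i(x_i)\quad(i\in S).$$
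The *$\alpha$-core* is the set of $\alpha$-feasible allocations that no coalition blocks.

The definition also has a reading without speed-up. If $x$ is in the $\alpha$-core, then $x/\alpha$ is feasible at normal speed. For concave $U_i$ with $U_i(0)=0$, no coalition can then multiply all its members' utilities by more than $\alpha$.

Speed-up $\Delta$ is trivially enough, since each consumer can take its favorite output from every supplier. Nash bargaining may need that much.

**Example.** Each of two hubs produces one unit per slot of a commodity that it does not use. That commodity is wanted by the other hub and by $n$ followers of its own, who produce nothing. Utility is the amount received, and $d=2$. All stand-alone utilities are zero, so Nash bargaining splits each output equally and a hub receives $\alpha/(n+1)$. The two hubs block unless $\alpha\ge n+1=N/2$.

## III. Production Scheduling and Ordering

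The policy uses the constants
$$\eta=\frac1{2+\ln d},\qquad q=1-\eta,\qquad \kappa=\frac{15}{\eta},\qquad \alpha=10\kappa .$$
It also uses a price floor $\delta$ and a scale $V$, which affect backlog and convergence time but not speed-up. We set
$$\delta=\frac{10^{-7}}{\kappa KN},\quad \Gamma=NK\Big(\frac N\delta+\kappa^2\Big),\quad V=10^7N\Gamma,\quad T_0=10^7VN^3K^2 .$$
We have not optimized any of these values.

A price vector $p$ assigns a price of at least $\delta$ to each good. The *weight* and *income* of entity $j$ are
$$\sigma_j(p)=\max_{y\in Y_j}p_j\cdot y,\qquad w_j(p)=1+\sigma_j(p).$$
Prices and incomes are only bookkeeping, and no money changes hands.

Consumer $i$ evaluates a bundle $x=(x_j)_{j\in\mathcal N_i}$ by the *tariff*
$$c_i(p,x)=d^{-\eta}\sum_{j\in\mathcal N_i}(p_j\cdot x_j)^q .$$
Let $\chi_i(p,m)$ be its best bundle in the unit cube with tariff at most $m$. Ties in $U_i$ are broken lexicographically, so all choices follow one strict ranking. This maximum exists by compactness and is measurable in $(p,m)$.

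Having chosen $x$, the consumer orders from supplier $j$ the vector
$$o_{ij}(p,x)=\Big(\frac{w_i}{d\,p_j\cdot x_j}\Big)^{\eta}x_j ,$$
which is taken to be zero if $x_j=0$. Finally, it averages over budgets. With $\Theta$ exponential of mean one, put
$$D_{ij}(p)=E\,o_{ij}\big(p,\chi_i(p,\Theta w_i^q)\big),\qquad D_j(p)=\sum_iD_{ij}(p),\qquad D=(D_j)_j .$$

> **Algorithm 1: Max-weight with budgeted orders.** Start with empty order queues $Q_j(0)=0$. In each slot $t$:
>
> 1. Each producer $j$ posts the prices $p_{jk}=\delta+Q_{jk}(t)/V$ to its consumers.
> 2. It selects $y_j\in\arg\max_{y\in Y_j}p_j\cdot y$ and computes its income $w_j$.
> 3. Each consumer $i$ sends the order $O_{ij}(t)=D_{ij}(p)$ to each supplier $j$.
> 4. Producer $j$ makes $\alpha y_j$ and fills orders first-come first-served, shipping 10 units per unit ordered:
> $$Q_j(t+1)=\Big[Q_j(t)+\sum_iO_{ij}(t)-\kappa y_j\Big]^+ .$$

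In the *sampled variant*, step 3 uses one fresh draw of $\Theta$ in place of the average. In either variant, an entity needs only its own preferences and production set, its suppliers' backlogs, and the common parameters.

The analysis rests on an approximate law of demand. Write
$$H(a,b)=(\sqrt a-\sqrt b)^2 .$$

**Lemma 1.** *For all price vectors $p,p'$, with incomes $w,w'$,*
$$q\,\big(D(p)-D(p')\big)\cdot(p-p')\le 4\sum_iH(w_i,w_i')-\eta\sum_jH\big(p_j\cdot D_j(p'),\,p_j'\cdot D_j(p')\big).\tag{1}$$

The first term on the right is the feedback through incomes. Exponential budgets keep it this small for all preferences. The second term comes from the curvature of the tariff and works against the feedback.

When markets clear, a producer's revenue is about $\kappa$ times its weight. So curvature prevails once $\eta\kappa$ exceeds a constant. The tariff distorts orders by a factor of about $d^\eta$, which leads to the choice $\eta\approx1/\ln d$. The outcome is a restoring drift at every price vector.

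**Lemma 2.** *There is a price vector $p^*$ with entries in $[\delta,N]$ and incomes $w^*$ such that, for every $p$ and all max-weight outputs $y$ at $p$,*
$$\big(D(p)-\kappa y\big)\cdot(p-p^*)\le-\sum_jH(w_j,w_j^*)+2\kappa KN\delta .\tag{2}$$

Let $\bar x_{ij}(T)=\frac{10}{T}\sum_{t<T}E\,O_{ij}(t)$ be the average ordered allocation, in shipped units. Expectations matter only in the sampled variant.

**Theorem 1.** *In every economy of Section II, both variants of Algorithm 1, run with speed-up $\alpha=150(2+\ln d)$, have the following properties.*

1. *The order queues are strongly stable. For all $T$,*
$$\frac1T\sum_{t<T}\sum_{j,k}E\,Q_{jk}(t)\le VKN,\qquad E\|Q(T)\|^2\le6NVT .$$
2. *For every $T\ge T_0$, no coalition blocks $\bar x(T)$.*
3. *Every limit point of the expected average deliveries lies in the $\alpha$-core.*

Part 2 is exact: a fixed $V$ leaves no residual gain to any coalition. The proof does not require prices to converge. It is enough that incomes are nearly constant over time.

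An entity may not know its own request rates, and hence its preferences. This costs a constant factor.

**Corollary 1.** *Let $U_i(x;a_i)$ be jointly continuous in the bundle and in the unknown mean $a_i$ of the entity's i.i.d. requests. Restart the unsampled algorithm in phases of lengths $2^nT_0$. In each phase use the empirical means available at its start, and ship 40 units per unit ordered. Almost surely, every limit point of the average deliveries lies in the $4\alpha$-core.*

The budget set in step 3 is not convex, so the local choice may be expensive to compute. It can be replaced by an ordinary *demand query*: maximize $U_i$ over the unit cube under one linear budget constraint, with lexicographic tie-breaking. The speed-up then depends mildly on $\Delta$ and $K$.

**Corollary 2.** *A randomized algorithm finds, with probability at least $0.99$, an allocation in the $O(\log(2\Delta K))$-core. It uses a number of demand queries, max-weight computations and elementary real operations that is polynomial in $N$ and $K$.*

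The speed-up cannot be brought arbitrarily close to one.

**Theorem 2.** *It is PPAD-hard to find a $1.05$-feasible allocation such that no coalition can raise every member's utility by $10^{-4}$ or more. This holds with bounded degrees, a bounded number of plans per entity, and piecewise-linear concave utilities.*

## IV. Costly Production

We now take the objective of [1, Section IV]. Entity $j$ has a demand vector $a_j$ and finitely many plans. Plan $\ell$ has output $B_j^\ell$ and cost $c_{j\ell}\ge0$. In this section all quantities of a commodity are measured in one common unit.

A *schedule* is a vector of time shares $\zeta_{j\ell}\ge0$ with $\sum_\ell\zeta_{j\ell}\le1$. It costs $\sum_\ell c_{j\ell}\zeta_{j\ell}$ and, with speed-up $\alpha$, yields $\alpha\sum_\ell\zeta_{j\ell}B_j^\ell$. Schedules *sustain* a set of entities if their outputs can be divided along the edges so that all demands of the set are met. We assume that each entity can sustain itself at normal speed.

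A coalition now blocks if it can sustain itself at normal speed with a strictly lower cost for every member. Weighted combinations of coalition schedules are again schedules, so this game is balanced. Scarf's theorem, that a balanced game has a nonempty core [3], therefore gives unblocked sustaining schedules already at $\alpha=1$. Finding them is hard even with a large speed-up.

**Theorem 3.** *For every integer $\alpha\ge1$ there is $n=O(\alpha^6)$ for which the following problem is PPAD-hard. Given an economy with degrees at most $4n+1$ and two plans per entity, find schedules such that:*

- *with speed-up $\alpha$, they meet at least $7/8$ of every demand;*
- *no coalition can sustain itself at normal speed while saving every member $1/n$ or more.*

*The reduction is also polynomial in $\alpha$. In particular, finding unblocked sustaining schedules is PPAD-hard with speed-up $N^{1/7}$.*

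The time averages of a policy are schedules. So unless PPAD problems can be solved in polynomial time, no deterministic policy with polynomial work per slot reaches such an outcome in polynomially many slots. This holds even for a central controller that knows all demands.

The dependence on the degree is indeed polynomial.

**Theorem 4.** *With speed-up $\Delta$, unblocked sustaining schedules can be found by solving $O(N^3)$ linear programs.*

Costs can still be included in Theorem 1 as constraints. For example, each $Y_j$ may be limited to schedules that cost no more than operating alone. What Theorem 3 obstructs is making cost the objective.

## V. Discussion and Conclusions

The closest dynamic result is that of Georgiadis, Iosifidis and Tassiulas [2]. Their policy needs no speed-up and attains a stronger form of coalitional stability, for a single commodity with linear utilities on an undirected graph. Proportional response [4] converges in a similar linear setting. Price adjustment converges under gross substitutes [5] but can be globally unstable otherwise [6]. To our knowledge, Theorem 1 is the first guarantee of this kind for general convex preferences and joint production with a speed-up that depends only on the in-degree.

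Approximation results are known when budgets are fixed in advance. Garg, Tao and Végh [7] obtain a 2-approximate equilibrium in concave Fisher markets by maximizing Nash welfare. Fain, Goel and Munagala [8] obtain a logarithmic approximation to the core in participatory budgeting by smoothing utilities with a power function. In our setting entitlements depend on the value of one's own production, and the example in Section II shows that Nash welfare then fails.

PPAD-hardness is known for Scarf's lemma [9], for Leontief markets [10], for exchange equilibria with a small constant clearing error [11], and for exchange equilibria with chores [12]. Theorem 2 is in the same vein. Theorem 3 differs in that it tolerates a polynomially large factor and asks only for the core. Both reductions start from Pure-Circuit [13].

Several ingredients come from earlier work. Max-weight and its drift analysis are due to Tassiulas and Ephremides [14]. Hildenbrand [15] showed that a decreasing income density makes average demand monotone at fixed incomes, and Quah [16] studied price-dependent incomes. Lemma 1 turns Hildenbrand's observation into a design rule and bounds the effect of moving incomes. Inequality (6) is the refined Young inequality of [17]. The construction in Theorem 4 follows the idea of aspirations [18].

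Our guarantee concerns leaving the economy. It assumes that the entities who stay follow the policy, and it does not address false orders or false backlogs. The exact thresholds also remain open. For service, we do not know whether a constant speed-up suffices. For costs, the exponent of $\Delta$ lies between $1/6$ and $1$.

## Appendix

We use four elementary facts, for $x$ in the unit cube. We write $o_i=(o_{ij})_j$.

- **(F1)** $c_i(p,x)\le(p\cdot x)^q$. This is Hölder's inequality for at most $d$ terms.
- **(F2)** $p\cdot o_i(p,x)=w_i^\eta c_i(p,x)$. Since $E\Theta=1$, it follows that $p\cdot D(p)\le\sum_iw_i$.
- **(F3)** Every coordinate of $o_i(p,x)$ is at most $(w_i/\delta)^{1/2}$. Indeed $p_j\cdot x_j\ge\delta x_{jk}$ and $\eta\le1/2$.
- **(F4)** If $c_i(p,x)\le e\,w_i^q$, then $o_i(p,x)\ge x/e$. Indeed $(d\,p_j\cdot x_j/w_i)^q\le ed$, and $(ed)^{\eta/q}=e$.

The function $H$ is convex and positively homogeneous, hence subadditive. It also satisfies $H(a,b)\le|a-b|$ and $H(1+a,1+b)\le H(a,b)$.

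**Proof of Lemma 1.** Fix a consumer and drop its index. Let $c,c'$ be its tariffs at $p,p'$, and let $x(m),x'(m)$ be its choices with budget $m$. Put
$$g=c-c',\qquad \mu=w^q,\quad \mu'=w'^q,\qquad X=x(\Theta\mu),\quad X'=x'(\Theta\mu').$$

*Step 1: the income effect.* We show that
$$w^\eta E\,g(X)-w'^\eta E\,g(X')\le4H(w,w').\tag{3}$$

First, for $\tau>0$,
$$g(x(m))>\tau\quad\Longrightarrow\quad m>\tau\ \text{ and }\ g(x'(m-\tau))>\tau .\tag{4}$$
Indeed, the hypothesis gives $c'(x(m))<m-\tau$. So $m>\tau$, and $x(m)$ is affordable when $x'(m-\tau)$ is chosen. If the two bundles coincide, (4) holds. Otherwise $x'(m-\tau)$ ranks strictly higher than $x(m)$, so its $c$-tariff exceeds $m$. Its $c'$-tariff is at most $m-\tau$, and (4) holds again.

Let $\rho(m)=w^\eta e^{-m/\mu}/\mu$ and $\rho'(m)=w'^\eta e^{-m/\mu'}/\mu'$. Writing $g^+=\int_0^\infty\mathbf 1\{g>\tau\}\,d\tau$ and using (4),
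$$w^\eta E\,g(X)^+-w'^\eta E\,g(X')^+\le\int_0^\infty\!\!\int_0^\infty\big(\rho(m+\tau)-\rho'(m)\big)^+d\tau\,dm .\tag{5}$$

For $a\ge b>0$,
$$\int_0^\infty(ae^{-\tau/\mu}-b)^+d\tau=\mu\Big(a-b-b\ln\frac ab\Big)\le2\mu H(a,b).$$
With $r=\sqrt{a/b}$, the last inequality reads $r^2-4r+3+2\ln r\ge0$. This holds because the left side vanishes at $r=1$ and has derivative $2(r-1)^2/r$.

Hence the right side of (5) is at most $2\mu\int H(\rho,\rho')\,dm$. Exchanging the roles of $p$ and $p'$ bounds the contribution of the negative part of $g$ by $2\mu'\int H(\rho,\rho')\,dm$. Direct integration gives
$$\int_0^\infty H(\rho,\rho')\,dm=w^\eta+w'^\eta-\frac{4\sqrt{ww'}}{\mu+\mu'} .$$
By the rearrangement inequality, $(\mu+\mu')(w^\eta+w'^\eta)\le2(w+w')$. The left side of (3) is therefore at most $4(w+w')-8\sqrt{ww'}=4H(w,w')$.

*Step 2: curvature.* For $a,b\ge0$, the weighted AM–GM inequality gives
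$$qa+\eta b-\eta H(a,b)=(1-2\eta)a+2\eta\sqrt{ab}\ \ge\ a^qb^\eta .\tag{6}$$
Equivalently, $q(a-b)\ge a^qb^\eta-b+\eta H(a,b)$.

Let $o=o(p,X)$ and $o'=o(p',X')$. Take $a_j=p_j\cdot o'_j$ and $b_j=p_j'\cdot o_j'$. The definitions give
$$\sum_ja_j^qb_j^\eta=w'^\eta c(X'),\qquad \sum_jb_j=w'^\eta c'(X').$$
Therefore
$$q\,o'\cdot(p-p')\ge w'^\eta g(X')+\eta\sum_jH(p_j\cdot o_j',\,p_j'\cdot o_j').$$
Exchanging roles and dropping the $H$ terms gives $q\,o\cdot(p-p')\le w^\eta g(X)$.

Subtract these two bounds, take expectations, apply (3), and sum over consumers. Convexity and subadditivity of $H$ allow the expectation and the sum over consumers to be moved inside the last term. This gives (1). Q.E.D.

**Proof of Lemma 2.** *Step 1: a reference point.* The map $D$ may be discontinuous, so we enlarge it. Let $P$ be the box of price vectors with entries in $[\delta,N]$. For $p'\in P$, let $\mathcal D(p')$ be the set of vectors $D'\ge0$ such that:

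- $p'\cdot D'\le\sum_iw_i(p')$;
- inequality (1) holds for every $p$, with $D'$ in place of $D(p')$.

This set contains $D(p')$, by (F2) and Lemma 1. It is convex because $H$ is convex. The correspondence $\mathcal D$ is bounded on $P$ and has a closed graph.

Apply Kakutani's theorem to the correspondence that sends $(p',Z)$ to
$$\arg\max_{p\in P}\,p\cdot Z\ \times\ \{D'-\kappa y': D'\in\mathcal D(p'),\ y'\text{ max-weight at }p'\}.$$
We obtain $p^*$ and $Z^*=D^*-\kappa y^*$ such that $p^*$ maximizes $p\cdot Z^*$ over $P$.

In particular $(p^*-\delta\mathbf 1)\cdot Z^*\ge0$, and so
$$\kappa\sum_j\sigma_j^*=\kappa\,p^*\cdot y^*\le p^*\cdot D^*+\kappa\delta NK\le N+\sum_j\sigma_j^*+1 .$$
Since $\kappa\ge30$, we get $p^*_{jk}\le\sigma_j^*<N$ for every good. Thus $Z^*\le0$, and $Z^*_{jk}<0$ only where $p^*_{jk}=\delta$.

*Step 2: the drift.* Fix $p$, and put $a_j=p_j\cdot D_j^*$ and $b_j=p_j^*\cdot D_j^*$. Step 1 gives
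$$a_j\le\kappa\sigma_j,\qquad 0\le\kappa\sigma_j^*-b_j\le\kappa K\delta .$$
Using $p_j^*\cdot y_j\le\sigma_j^*$, we obtain
$$(D_j^*-\kappa y_j)\cdot(p_j-p_j^*)\le-(\kappa\sigma_j-a_j)+\kappa K\delta .$$

Add (1) for the pair $(p^*,D^*)$, divided by $q$, and use $\eta\le q$. The left side of (2) is then at most
$$\sum_j\Big[\frac4qH(w_j,w_j^*)-\frac\eta q\big(H(a_j,b_j)+\kappa\sigma_j-a_j\big)+\kappa K\delta\Big].$$

The triangle inequality along $\sqrt{\kappa\sigma_j},\sqrt{a_j},\sqrt{b_j},\sqrt{\kappa\sigma_j^*}$ gives
$$\kappa H(w_j,w_j^*)\le H(\kappa\sigma_j,\kappa\sigma_j^*)\le3\big(\kappa\sigma_j-a_j+H(a_j,b_j)+\kappa K\delta\big).$$
Since $\eta\kappa/3=5$, the $j$th summand is at most $-H(w_j,w_j^*)/q+2\kappa K\delta$. This proves (2). Q.E.D.

**Proof of Theorem 1.** Let $W=\sum_iw_i\ge N$, and let $O$ be the vector of total orders in a slot. The conditional mean of $O$ given the past is $D(p)$. By (F3) and Cauchy–Schwarz, $\|O-\kappa y\|^2\le\Gamma W$.

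The next price vector is the projection of $p+(O-\kappa y)/V$ onto $\{p\ge\delta\mathbf 1\}$. So for every price vector $p^\circ$,
$$E\|p(t+1)-p^\circ\|^2-E\|p(t)-p^\circ\|^2\le\frac2VE\Big[(D(p)-\kappa y)\cdot(p-p^\circ)+\frac{\Gamma W}{2V}\Big],\tag{7}$$
where the right side is evaluated in slot $t$. Below, $\mathbb E$ and $\mathbb P$ also average over a uniformly chosen slot $t<T$.

*Stability.* Take $p^\circ=\delta\mathbf 1=p(0)$. By (F2) and $p\cdot y=W-N$, the bracket in (7) is at most
$$(\kappa+1)N-(\kappa-2)W\le3N .$$
Summing over $t<T$ gives $\mathbb EW\le2N$ and $E\|Q(T)\|^2\le6NVT$. Also $Q_{jk}\le V\sigma_j$, so the total backlog is at most $VK(W-N)$. This proves part 1.

*Incomes settle.* Take $p^\circ=p^*$, use (2), and sum. Since $\|p(0)-p^*\|^2\le N^3K$, for $T\ge T_0$ we get
$$\sum_i\mathbb E\,H(w_i,w_i^*)\le\frac{VN^3K}{2T}+2\kappa KN\delta+\frac{\Gamma N}V\le10^{-6}.\tag{8}$$

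*No coalition blocks.* Let $(z_i)_{i\in S}$ be feasible for a coalition $S$ at normal speed. At every price vector,
$$\sum_{i\in S}p\cdot z_i\le\sum_{j\in S}\sigma_j(p).$$
Hence some member $i$ has $\mathbb E\,p\cdot z_i\le\mathbb E\,w_i$. We show that this member does not gain, and we drop its index.

Since $w^*\ge1$, (8) and the inequalities of Minkowski and Markov give
$$\mathbb E\,w\le1.001^2\,w^*,\qquad \mathbb P(w<0.99^2\,w^*)\le0.01 .$$
Put $s=(p\cdot z/w)^q$. Outside the event $\{w<0.99^2w^*\}$,
$$s\le s':=\eta+q\,\frac{p\cdot z}{0.99^2\,w^*},\qquad\text{and}\qquad \mathbb E\,s'\le1.023 .$$

Let $\Theta$ be exponential of mean one and independent of $p$. Put $X=\chi(p,\Theta w^q)$ and $F=\{s\le\Theta\le e\}$. By Jensen's inequality,
$$\mathbb P(F)\ge\mathbb E\,e^{-s}-e^{-e}\ge e^{-1.023}-0.01-e^{-e}>0.28>\frac e{10}.$$

On $F$ the bundle $z$ is affordable by (F1), so $U(X)\ge U(z)$. On $F$ we also have $o(p,X)\ge X/e$ by (F4). Therefore
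$$\bar x(T)=10\,\mathbb E\,o(p,X)\ge\frac{10}e\,\mathbb E[X\mathbf 1_F]\ge\mathbb E[X\mid F].\tag{9}$$
The set $\{U\ge U(z)\}$ is closed and convex, so it contains $\mathbb E[X\mid F]$. Monotonicity now gives $U(\bar x(T))\ge U(z)$. This proves part 2.

*Deliveries.* Expected average deliveries are $\alpha$-feasible. In each coordinate they differ from $\bar x(T)$ by at most $10\sqrt{6NV/T}$. By continuity, the set of unblocked allocations is closed. This proves part 3. Q.E.D.

**Proof of Corollary 1.** Orders still unfilled at a restart are cancelled. At any time $T\ge T_0$, the last completed phase has length at least $T/4$. By Theorem 1, the average deliveries up to $T$, plus a vector tending to zero, therefore dominate an allocation that is unblocked for that phase's estimates.

The estimates converge almost surely. Suppose a coalition blocked a limit point under the true means. By joint continuity and monotonicity, the same bundles would block one of these phase allocations under its own estimates. This is a contradiction. Q.E.D.

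**Proof of Corollary 2.** Run the sampled variant with three changes:

- Replace $d$ by $d'=\Delta K$ in all formulas.
- Give each good its own term in the tariff and in the order formula.
- Rank bundles by $U_i(x^q)$, with the power taken coordinatewise.

In the variables $\xi=x^q$ the tariff is linear, so each choice is one demand query.

The proofs above, up to and including (9), use only that there are at most $d'$ terms, that each term involves one producer, and that choices follow a fixed ranking. They therefore still apply. The bundle $z^{1/q}\le z$ is affordable on $F$, so $U(X^q)\ge U(z)$ there.

If $\xi=x^q\ge1/d'$, then $x=\xi\cdot\xi^{\eta/q}\ge\xi/e$. Hence $X^q\le eX+\mathbf 1/d'$ in every case. By (9) and quasi-concavity, the allocation $e\,\bar x(T_0)+\mathbf 1/d'$ is unblocked.

Each $Y_j$ contains $\mathbf 1/K$, so giving every consumer $\mathbf 1/d'$ takes one unit of speed-up. The unfilled orders take at most one more, since $10e\sqrt{6NV/T_0}\le1/K$.

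It remains to estimate the expectation. By (F3) and $\mathbb EW\le2N$, the average orders of one run have polynomially bounded second moments. By Chebyshev's inequality, polynomially many independent runs estimate all coordinates of $e\,\bar x(T_0)$ within $1/(2d')$, with probability at least $0.99$. Add $3/(2d')$ to each estimate. The result is unblocked and $(e\alpha+3)$-feasible, where $\alpha=150(2+\ln d')$. Q.E.D.

**The circuit problem.** In Pure-Circuit, every node is the output of exactly one gate, the nodes of a gate are distinct, and cycles are allowed. One must assign each node a value in $\{0,1,\bot\}$ subject to the following rules.

- NOT: an input in $\{0,1\}$ forces the opposite output.
- NOR: two inputs 0 force output 1, and any input 1 forces output 0.
- NAND: two inputs 1 force output 0, and any input 0 forces output 1.
- PURIFY: at least one of its two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ forces both outputs to equal it.

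The problem is PPAD-complete with PURIFY, NOT and either one of NOR and NAND, even if every node is the input of exactly one gate [13, Corollary 2.3].

Define SPLIT like PURIFY, except that an input in $\{0,1\}$ forces both outputs to take the opposite value. We replace each PURIFY by a SPLIT followed by a NOT on each output. Every node then has at most two inputs and at most two successors.

**Proof of Theorem 2.** Use NOT, NAND and SPLIT. Let $M_v=6$ if $v$ is the second output of a SPLIT, and $M_v=2$ otherwise.

*The economy.* For every node $v$, input $u$ of $v$, and $r\in\{1,\dots,M_v\}$, create an entity $f=(u,v,r)$. It leads a *project of $v$*, also called $f$. The project's team consists of $f$ and all entities of the form $(v,\cdot,\cdot)$. Members of a team are joined in both directions.

Each member $j$ has a plan for project $f$. This plan yields one unit of a separate commodity $(f,j,i)$ for every member $i$. Let $x_f^i$ be the minimum, over members $j$, of the amount of $(f,j,i)$ that $i$ receives. For $i=(u,v,r)$, let $X^i$ be the sum of $x_f^i$ over the projects $f$ of $u$, and set
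$$U_i=\min\{1.01X^i+x_i^i,\ 1+0.01X^i\}.$$

*Decoding.* Given an allocation as in the theorem, put $x_f=\max_ix_f^i$. Let $X_v$ be the sum of $x_f$ over the projects of $v$. Assign $v$ the value 1 if $X_v\ge0.99$, the value 0 if $X_v\le0.45$, and $\bot$ otherwise.

Entity $f=(u,v,r)$ contributes to its own project and to all projects of $u$. Hence $X_u+x_f\le1.05$, and so
$$X_v\le M_v\sum_{u\text{ input of }v}(1.05-X_u).\tag{10}$$

By working only on $f$, its team can give the leader utility 1 and every other member utility 1.01. Some member gains less than $10^{-4}$ from this. So either $X_v\ge0.99$ or $1.01X_u+x_f\ge0.9999$. Summing over $r$, for each input $u$,
$$X_v\ge\min\{0.99,\ M_v(0.9999-1.01X_u)\}.\tag{11}$$

*The gates.* By (11), an input 0 forces output 1. If all inputs are 1, then (10) gives $X_v\le0.36$, since a node has at most six projects. Finally consider a SPLIT with input $u$. If $X_u\ge0.825$, then (10) gives the first output value 0. If $X_u\le0.825$, then (11) gives the second output value 1. All gates are satisfied. Q.E.D.

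**Proof of Theorem 3.** Use NOT, NOR and SPLIT. Put
$$\beta=16\alpha,\qquad\gamma=129\alpha^2,\qquad n=2\alpha\gamma^2\beta .$$
Let $L_v=\gamma\beta$ if $v$ is the second output of a SPLIT, and $L_v=\beta$ otherwise. Put $b_v=n/(8\alpha L_v)$.

*The economy.* For each node $v$, create a commodity $v$ and a class of $n$ entities, each demanding one unit of it. Join the classes of adjacent nodes completely, in both directions. An entity of class $v$ has two plans.

- *Work* costs 1. It yields one unit of commodity $v$, and $b_{v'}$ units of commodity $v'$ for each successor $v'$.
- *Gift* costs 0. It yields $1/\beta$ units of commodity $u$ for each input $u$.

Each entity can sustain itself by working, and all degrees are at most $4n+1$. Given schedules as in the theorem, let $C_v$ be the total cost of class $v$. This equals its total working time.

*Claim A: if $C_u\le L_v$ for every input $u$ of $v$, then $C_v\ge\gamma^2\beta$.*

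Class $v$ must receive at least $7n/8$ units. Gifts from its successors supply at most $2n\alpha/\beta=n/8$. Work by its inputs supplies at most $2\alpha b_vL_v=n/4$. Hence $\alpha C_v\ge n/2$, which is the claim.

*Claim B: if $C_u\ge\gamma L_v$ for some input $u$ of $v$, then $C_v\le\beta$.*

Some entity $i$ of class $u$ has cost at least $129\alpha^2L_v/n$. Suppose that $\beta$ entities of class $v$ each have cost at least $1/n$, and let them form a coalition with $i$.

These $\beta$ entities run Gift full time, which meets the demand of $i$ at no cost to them. Entity $i$ meets all their demands by working for time $\beta/b_v=128\alpha^2L_v/n$. This is less than its present working time, so it is feasible. Every member saves at least $1/n$, a contradiction.

So at most $\beta-1$ entities of class $v$ have cost at least $1/n$. No cost exceeds 1, and therefore $C_v\le(\beta-1)+1=\beta$.

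*The gates.* Assign $v$ the value 0 if $C_v\le\beta$, the value 1 if $C_v\ge\gamma^2\beta$, and $\bot$ otherwise. Recall that $\beta\le L_v\le\gamma\beta$. If all inputs are 0, Claim A gives output 1. If some input is 1, Claim B gives output 0.

Now consider a SPLIT with input $u$. If $C_u\ge\gamma\beta$, Claim B gives the first output value 0. Otherwise Claim A gives the second output value 1. All gates are satisfied.

A circuit with $m$ nodes gives $N=32\cdot129^2\,m\,\alpha^6$ entities. Choosing $\alpha=32\cdot129^2\,m$ keeps the size polynomial and gives $\alpha=N^{1/7}$. Q.E.D.

**Proof of Theorem 4.** We define cost caps $r_1,\dots,r_N$ in order. Suppose that $r_1,\dots,r_{i-1}$ are known, and let $S\subseteq\{1,\dots,i\}$ contain $i$.

For $h\in S$, suppose that all suppliers of $h$ in $S$ work for $h$ alone at normal speed, with each $j\ne i$ spending at most $r_j$. Let $\phi_h(S)$ be the least cost of $i$ at which the demand of $h$ can then be met, or $\infty$ if it cannot be met. This is the value of a linear program, and it does not increase when $S$ grows. Set
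$$r_i=\min_S\ \max_{h\in S}\phi_h(S),$$
which is finite because $S=\{i\}$ is allowed.

*Computation.* Start from $S=\{1,\dots,i\}$. Repeatedly delete a member with the largest $\phi_h(S)$, until $i$ is deleted. Let $S^*$ be an optimal set. Just before the first member $h$ of $S^*$ is deleted, we have $S\supseteq S^*$. The current maximum is then $\phi_h(S)\le\phi_h(S^*)\le r_i$. So the best set visited is optimal, and $O(N^3)$ linear programs are solved in total.

*Sustainability.* By the definition of $r_i$, each entity $i$ can meet its demand by requesting one schedule from each supplier $j$, at cost at most $r_j$. Producer $j$ receives at most $\Delta$ requests and runs each for a fraction $1/\Delta$ of the time. With speed-up $\Delta$ this sustains the economy, and $j$ pays at most $r_j$.

*No coalition blocks.* Suppose that $S$ blocks, and let $i$ be its largest member. In the coalition's schedules every member $j$ pays less than $r_j$. These schedules show that $\phi_h(S)<r_i$ for all $h\in S$, which contradicts the definition of $r_i$. Q.E.D.

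## References

[1] G. Iosifidis and L. Tassiulas, "Dynamic policies for cooperative networked systems," arXiv:1707.08002.

[2] L. Georgiadis, G. Iosifidis and L. Tassiulas, "On the efficiency of sharing economy networks," arXiv:1703.09669.

[3] H. Scarf, "The core of an N person game," *Econometrica*, 1967.

[4] F. Wu and L. Zhang, "Proportional response dynamics leads to market equilibrium," STOC, 2007.

[5] K. Arrow, H. Block and L. Hurwicz, "On the stability of the competitive equilibrium, II," *Econometrica*, 1959.

[6] H. Scarf, "Some examples of global instability of the competitive equilibrium," *International Economic Review*, 1960.

[7] J. Garg, Y. Tao and L. Végh, "Approximating competitive equilibrium by Nash welfare," SODA, 2025; arXiv:2402.09994.

[8] B. Fain, A. Goel and K. Munagala, "The core of the participatory budgeting problem," arXiv:1610.03474.

[9] S. Kintali, "Scarf is PPAD-complete," arXiv:0812.1601.

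[10] B. Codenotti, A. Saberi, K. Varadarajan and Y. Ye, "Leontief economies encode nonzero sum two-player games," SODA, 2006.

[11] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Constant inapproximability for Fisher markets," arXiv:2605.10802.

[12] B. R. Chaudhury, J. Garg, P. McGlaughlin and R. Mehta, "Competitive equilibrium with chores: Combinatorial algorithm and hardness," EC, 2022.

[13] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," FOCS, 2022; arXiv:2209.15149.

[14] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, 1992.

[15] W. Hildenbrand, "On the 'law of demand'," *Econometrica*, 1983.

[16] J. K.-H. Quah, "The law of demand when income is price dependent," *Econometrica*, 1997.

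[17] F. Kittaneh and Y. Manasrah, "Improved Young and Heinz inequalities for matrices," *Journal of Mathematical Analysis and Applications*, 2010.

[18] E. Bennett, "The aspiration approach to predicting coalition formation and payoff distribution in sidepayment games," *International Journal of Game Theory*, 1983.
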